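\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algpseudocode}
\usepackage[square]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Near-linear-time Sparse Measure Recovery:\\ The Sharp Number of Fourier Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many low-frequency Fourier moments are needed to locate each of $n$ equal point masses on the circle within distance $\epsilon$? For points with separation $\ell\in[0,\pi/n]$, we prove that the answer is $\Theta(\min\{n,\epsilon^{-1}\log 2N\})$, where $N=\min\{n,\lceil\epsilon/\ell\rceil\}$. A deterministic particle method recovers all the points from $(1+o(1))\epsilon^{-1}\log N$ noisy moments in near-linear time, and the leading constant $1$ cannot be lowered even for exact data. The particle method of Daneshmand and Bach uses $O(n/\epsilon+n/\ell)$ moments and $O(n^2/\epsilon^2+n^2/\ell^2)$ time. As an application, we close the gap between the known upper and lower bounds for approximating the largest root of a real-rooted polynomial from its top coefficients.
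\end{abstract}

\section{Introduction}

\subsection{Mean field algorithms}
Gradient flows over probability measures suggest simple algorithms, in which finitely many particles follow the force of the flow \citep{chizat,dlj,fsp}. Starting from the flow of the energy distance \citep{carrillo}, \citet{db} obtained such an algorithm for super-resolution and proved that it runs in polynomial time. Their guarantee asks for many more measurements than classical methods do. We show that a particle method can instead work with far fewer measurements than there are particles, and we determine how few are possible.

\subsection{Sparse measure recovery}
Let $\T=\R/2\pi\Z$ carry the arc distance $|\cdot|$. The unknown is a measure
\[
\mu=\frac1n\sum_{j=1}^n\delta_{w_j},\qquad w_j\in\T,
\]
with $n$ known.
\begin{assumption}\label{as:sep}
For a known $\ell\ge0$, we have $|w_i-w_j|\ge\ell$ whenever $i\ne j$.
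\end{assumption}
We denote this class by $\M(n,\ell)$. The value $\ell=0$ is allowed and imposes no restriction. The measurements are
\[
\Phi_m\mu=(\hat\mu(1),\dots,\hat\mu(m)),\qquad \hat\mu(k)=\int e^{-\ii kx}\,d\mu(x).
\]
For a function we likewise write $\hat f(k)=\int_\T f(x)e^{-\ii kx}dx$. The error of $\nu=\frac1n\sum_j\delta_{v_j}$ is the Wasserstein-$\infty$ distance
\[
W(\nu,\mu)=\min_{\sigma}\max_j|v_j-w_{\sigma(j)}|,
\]
where $\sigma$ runs over permutations. We call $\nu$ an $\epsilon$-solution if $W(\nu,\mu)\le\epsilon$. For atoms in $[0,\pi]$ and $\ell>0$, Theorem~3 of \citet{db} gives an $\epsilon$-solution from $O(n/\epsilon+n/\ell)$ moments in $O(n^2/\epsilon^2+n^2/\ell^2)$ time.\footnote{We normalize frequencies as in the proof of that theorem. Its statement prints a minimum over particles, whereas its proof concerns the maximum.}

Algebraic methods recover $\mu$ from $n$ exact moments. Newton's identities give the polynomial with roots $e^{-\ii w_j}$, and these roots can be found quickly \citep{pan}. Convex relaxation \citep{cfg} and the matrix pencil method \citep{moitra} are stable under noise once $m$ exceeds a multiple of $1/\ell$. Since $n\ell\le2\pi$, all these guarantees need $m=\Omega(n)$.

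Fewer moments suffice for weaker goals. The \emph{average} displacement, that is, the Wasserstein-$1$ error, is $O(1/m)$; see \citet{musco} and \citet{slip}. This bounds $W$ only by $O(n/m)$. \citet{lintong} locate the lowest atom of a spectral measure by binary search on a smoothed distribution function, an idea that we reuse. \citet{chen} detect regions of mass $\delta$ at resolution $\epsilon$, with cutoff frequency $O(\epsilon^{-1}\log(1/\delta))$ in one dimension. Both works point to $\epsilon^{-1}\log n$ as a natural order of magnitude.

The closest lower bound that we know is due to \citet{aoss}, who estimate the largest of $n$ nonnegative numbers from $m>\log n$ power sums. They show that the best relative error is $O((\log(n)/m)^2)$ and $\Omega((\log(2n/m)/m)^2)$. After a cosine substitution, their construction gives an error of order $\log(n)/m$ in our problem when $\ell=0$ and $m\le n^{1-\Omega(1)}$. It does not determine the constant, the effect of separation, or the order of the error for larger $m$.

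\subsection{Main results}
The relevant parameter is
\[
N=\min\{n,\lceil\epsilon/\ell\rceil\}\qquad(N=n\text{ if }\ell=0),
\]
which bounds the number of atoms in a half-open arc of length $\epsilon$. Logarithms are natural, and all implicit constants are absolute.

\begin{theorem}[Informal version of Theorems~\ref{thm:alg} and~\ref{thm:opt}]
A deterministic particle method finds an $\epsilon$-solution from
\[
m=\epsilon^{-1}\bigl(\log N+2\log(1+\log N)+O(1)\bigr)
\]
noisy moments in $O((n+m)\log m)$ time. For $n\ell\le\pi$, the least number of exact moments with which any method succeeds is $\Theta(\min\{n,\epsilon^{-1}\log 2N\})$, and the coefficient $1$ of $\log N$ above is optimal.
\end{theorem}

For example, take $\ell=1/n$ and $\epsilon=n^{-1/2}$. The bounds of \citet{db} are $O(n^2)$ moments and $O(n^4)$ time, and the classical guarantees need $\Omega(n)$ moments. We show that $(\frac12+o(1))\sqrt n\log n$ moments are necessary and sufficient, and that $O(n\log n)$ time is enough.

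Without separation, we also follow the error all the way to exact recovery at $m=n$. For every $m<n$, it is of order $\min\{1,\log(n-m+1)/m\}$ (Theorem~\ref{thm:amb}). The same analysis gives the order $(\log(n-m+1)/m)^2$ for the problem of \citet{aoss}, which improves both their lower bound and their upper bound (Theorem~\ref{thm:root}).

\subsection{Limitations and discussions}
Like the theorem that we improve, our results concern equal weights in one dimension. Running times count real arithmetic operations and evaluations of elementary functions. Our algorithm changes the filter, the stepsizes and the initialization of the original one, so we make no new claim about the original iteration.

When $\epsilon^{-1}\log 2N$ exceeds $n$, the algebraic method is preferable for exact data. In that regime, our contribution to the moment count is the proof that its order $n$ is optimal.

The upper bounds hold on the whole circle, and hence on $[0,\pi]$. The lower bounds with separation or with sharp constants use the whole circle. On $[0,\pi]$ we prove optimality up to constants for $\ell=0$. For $\ell>0$, the sharp constant is proved when $\epsilon^{-1}\log N\le n/300$. The upper bounds that involve $\log(n-m+1)$ are information-theoretic.

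\subsection{Outline}
We develop the algorithm in three stages.
\begin{itemize}
\item Section~\ref{sec:mf} expresses the mean-field force through a counting function.
\item Section~\ref{sec:force} approximates this function with few moments.
\item Section~\ref{sec:alg} gives the algorithm and its guarantee.
\end{itemize}
Section~\ref{sec:lower} establishes optimality, and Section~\ref{sec:root} treats real-rooted polynomials. Proofs are in the Appendix.

\section{The mean-field force on the circle}\label{sec:mf}
Lift the atoms to a nondecreasing sequence $(w_j)_{j\in\Z}$ with $w_{j+n}=w_j+2\pi$, and define the counting function
\[
F_\mu(x)=\max\{j:w_j\le x\}.
\]
Shifting the indices adds an integer to $F_\mu$. For two measures, $D=F_\mu-F_\nu$ is a periodic integer-valued step function with $D'=n(\mu-\nu)$. Therefore
\begin{equation}\label{eq:D}
\ii k\hat D(k)=n\bigl(\hat\mu(k)-\hat\nu(k)\bigr).
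\end{equation}
Let $\bar D$ be the mean of $D$. By Parseval's identity, the periodic energy distance and its gradient, away from collisions, are
\[
E(\nu)=\sum_{k\neq0}\frac{|\hat\mu(k)-\hat\nu(k)|^2}{k^2}=\frac{2\pi}{n^2}\int_\T(D-\bar D)^2,
\qquad
\frac{\partial E}{\partial v_j}=\frac{4\pi}{n^2}\Bigl(F_\mu(v_j)-j+\frac12-\bar D\Bigr).
\]
On the line the term $\bar D$ is absent, and the sign of the force tells the $j$th particle on which side $w_j$ lies. This is the mechanism of \citet{db}. To use it on the circle with few moments, we need an approximation of $F_\mu$ and a rule for the additive constant.

\section{Beyond truncation: A localized force}\label{sec:force}
A truncated Fourier series of a step has a slowly decaying error, and $n$ such errors add up. We replace truncation by convolution with the product of a squared Chebyshev window \citep{dolph} and a Jackson kernel. The first factor gives the constant $1$. The second makes the error depend on $N$ rather than $n$.

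Given $\epsilon,\tau\in(0,1]$ and $N\ge1$, choose the integer $Q$ for which $h=2\pi2^{-Q}$ lies in $(\tau\epsilon/10,\tau\epsilon/5]$. Set
\[
a=\epsilon-\tfrac32h,\qquad s=\lceil1/\epsilon\rceil,\qquad r=\Bigl\lceil\frac{1+\tau}{\epsilon}\Bigl(\log\frac N{\tau^2}+13\Bigr)\Bigr\rceil .
\]
With $T_r$ the Chebyshev polynomial of degree $r$, define
\begin{equation}\label{eq:K}
K(x)=\frac1Z\,T_r\!\left(\frac{\cos(x/2)}{\cos(a/2)}\right)^{2}\left(\frac{\sin(sx/2)}{s\sin(x/2)}\right)^{4},
\end{equation}
where $Z$ makes $\int_\T K=1$.

\begin{lemma}[The kernel]\label{lem:kernel}
$K$ is an even nonnegative trigonometric polynomial of degree at most
\[
m_0(N,\epsilon,\tau):=\frac{1+\tau}{\epsilon}\Bigl(\log\frac N{\tau^2}+16\Bigr).
\]
It is nonincreasing on $[0,a]$, and
$N\int_{a\le|t|\le\pi}(1+|t|/\epsilon)K(t)\,dt\le\delta_0:=\tau/160$.
\end{lemma}

\begin{lemma}[The smoothed counting function]\label{lem:H}
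Let $\mu\in\M(n,\ell)$, $F=F_\mu$ and $H(x)=\int_{-\pi}^{\pi}F(x-t)K(t)\,dt$. Then $H'(x)=\sum_{j=1}^nK(x-w_j)$, and for every $x$:
\begin{itemize}
\item[\textbf{I.}] $F(x-a)-\delta_0\le H(x)\le F(x+a)+\delta_0$.
\item[\textbf{II.}] $|H(x)-F(x)|\le aH'(x)+\delta_0$.
\end{itemize}
\end{lemma}

Property I says that smoothing displaces the steps of $F$ by at most $a$, up to a small error in height. The moments reveal $H$ only up to a constant, and property II supplies that constant: wherever $H$ is nearly flat, it is nearly an integer. If $H$ is nowhere flat, the choice of constant turns out to be harmless.

\section{A near-linear-time algorithm for super-resolution}\label{sec:alg}
Given estimates $y_k$ of $\hat\mu(k)$, let
\begin{equation}\label{eq:G}
G(x)=\frac{nx}{2\pi}+\frac n\pi\sum_{k=1}^m\frac{\hat K(k)}{k}\operatorname{Im}\bigl(y_ke^{\ii kx}\bigr).
\end{equation}
Algorithm~\ref{alg} cuts the circle where $G$ is flattest. It then moves the particles along the normalized force, halving the stepsize each time, so that each particle performs a bisection. We use the convention $\sign(0)=1$.

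\begin{algorithm}[h]
\caption{Particle descent with a localized force}\label{alg}
\begin{algorithmic}
\Require $y_1,\dots,y_m$ and $n,N,\epsilon,\tau$
\State Compute $\hat K$ and tabulate $G$ on $h\Z\cap[0,4\pi]$ by fast Fourier transforms.
\State Let $x_*\in h\Z\cap[0,2\pi)$ minimize $G(x+h)-G(x)$.
\State Set $v_j=x_*+\pi$ for $j=1,\dots,n$.
\For{$q=1,\dots,Q$}
\For{$j=1,\dots,n$}
\State $v_j\leftarrow v_j-2^{-q}\pi\,\sign\bigl(G(v_j)-G(x_*)-j+\frac12\bigr)$
\EndFor
\EndFor
\State \Return $v_1,\dots,v_n$ modulo $2\pi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{as:sep} hold with $\ell\ge0$. Let $\epsilon\in(0,1]$ and $(1+\log N)^{-1}\le\tau\le1$. Suppose that
\[
m\ge\frac{1+\tau}{\epsilon}\Bigl(\log\frac N{\tau^2}+16\Bigr)
\qquad\text{and}\qquad
\sum_{k=1}^m\frac{|y_k-\hat\mu(k)|}{k}\le\frac{\tau}{60n}.
\]
Then Algorithm~\ref{alg} runs in $O((n+m)\log m)$ time, and its output satisfies
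\[
\max_j|v_j-w_{\sigma(j)}|\le\epsilon
\]
for some permutation $\sigma$.
\end{theorem}

With $\tau=1$, any $m\ge2\epsilon^{-1}(\log N+16)$ suffices, and each moment may carry an adversarial error of size $1/(60n(1+\log m))$. The smallest allowed $\tau$ gives the moment count announced in the Introduction. None of these bounds diverges as $\ell\to0$, and coincident atoms are recovered with their multiplicities.

\section{Optimality of the number of moments}\label{sec:lower}
Let $m^*(n,\ell,\epsilon)$ be the least $m\ge0$ for which some map, efficient or not, sends $\Phi_m\mu$ to an $\epsilon$-solution for every $\mu\in\M(n,\ell)$.

\begin{theorem}\label{thm:opt}
Let $\ell\ge0$, $n\ell\le\pi$ and $0<\epsilon\le1/4$.
\begin{itemize}
\item[(a)] $m^*(n,\ell,\epsilon)=\Theta\bigl(\min\{n,\epsilon^{-1}\log2N\}\bigr)$.
\item[(b)] Suppose that $\epsilon\to0$ and $N\to\infty$, and that either $\ell=0$ or $\epsilon^{-1}\log N\le n/300$. Then
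\[
m^*(n,\ell,\epsilon)=(1+o(1))\min\{n,\epsilon^{-1}\log N\}.
\]
\end{itemize}
\end{theorem}

By \eqref{eq:D}, a lower bound calls for an integer-valued function with no frequencies in $1\le|k|\le m$. We first build a real-valued function with two plateaus of length $2\epsilon$ and variation about $e^{m\epsilon}$. We then round it without changing its low frequencies. Rounding costs only $O(m)$ \emph{additional} atoms. In comparison, the composition with Chebyshev polynomials in \citet{aoss} multiplies the number of atoms, which is the origin of their $\log(2n/m)$.

Without separation, the additional cost is $m+O(1)$, so the construction works even when almost all moments are known. Let $\Delta(n,m)$ be the supremum of $W(\mu,\nu)$ over $\mu,\nu\in\M(n,0)$ with $\Phi_m\mu=\Phi_m\nu$. The best worst-case recovery error lies between $\Delta/2$ and $\Delta$.

\begin{theorem}\label{thm:amb}
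For all $1\le m<n$,
\[
\Delta(n,m)=\Theta\Bigl(\min\Bigl\{1,\frac{\log(n-m+1)}m\Bigr\}\Bigr).
\]
If $n-m\to\infty$ and $\log(n-m)=o(m)$, then $\Delta(n,m)=(2+o(1))\log(n-m)/m$. For $1\le m\le n/4$, the supremum over measures supported in $[0,\pi]$ is still $\Omega(\min\{1,\log(n)/m\})$.
\end{theorem}

The logarithm in the noise tolerance is also needed.

\begin{proposition}\label{prop:noise}
Let $0<\epsilon\le1/4$ and $1\le m\le n-4$. No method finds an $\epsilon$-solution for all $\mu\in\M(n,0)$ from $m$ moments with adversarial errors of size $2/\bigl(n\log\frac1{2\epsilon}\bigr)$ each.
\end{proposition}

This matches the tolerance of Theorem~\ref{thm:alg} up to a constant when $\log n\le1/\epsilon$ and $m=\lceil m_0(n,\epsilon,1)\rceil\le n-4$.

\section{The largest root of a real-rooted polynomial}\label{sec:root}
Consider monic polynomials $x^n+c_1x^{n-1}+\dots+c_n$ whose roots are nonnegative and not all zero. Let $\Gamma(n,m)$ be the supremum of the ratio between the largest roots of two such polynomials with the same $c_1,\dots,c_m$. For $\log n<m<n$, Theorems~3.1 and~3.2 of \citet{aoss} give
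\[
\Omega\bigl((\log(2n/m)/m)^2\bigr)\le\Gamma(n,m)-1\le O\bigl((\log(n)/m)^2\bigr).
\]

\begin{theorem}\label{thm:root}
For $\log n<m<n$, we have $\Gamma(n,m)-1=\Theta\bigl((\log(n-m+1)/m)^2\bigr)$.
\end{theorem}

Thus the earlier lower bound improves by a factor of order $\log^2n$ at $m=n/2$, and the earlier upper bound improves by the same factor at $m=n-O(1)$.

\section{Conclusion}
Below the threshold of exact recovery, the cost of locating every atom is governed by the logarithm of the number of atoms that fit in one resolution cell. A particle method attains this cost in near-linear time, with the optimal leading constant. The corresponding constants on a proper arc and in higher dimensions are not determined here.

\appendix

\section{Super-resolution}

\subsection{Proof of Lemma~\ref{lem:kernel}}
The Chebyshev factor in \eqref{eq:K} is a polynomial of degree $r$ in $\cos^2(x/2)$. The last factor, which we call $J$, has degree $2(s-1)<2/\epsilon$. Since $1\le1/\epsilon$, the total degree is at most $m_0$.

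The function $\sin(sx/2)/(s\sin(x/2))$ is an average of functions $\cos(\omega x)$ with $|\omega|\le(s-1)/2\le1/(2\epsilon)$. On $[0,a]$, it follows that $J$ is nonincreasing and $J\ge\cos^4(1/2)\ge1/2$. The Chebyshev factor is nonincreasing there too, because $T_r$ is positive and increasing on $[1,\infty)$.

For $|x|\le a$,
\[
\log\frac{\cos(x/2)}{\cos(a/2)}=\int_{|x|/2}^{a/2}\tan t\,dt\ge\frac{a^2-x^2}8\ge\log\cosh\frac{\sqrt{a^2-x^2}}2 .
\]
As $T_r(\cosh y)=\cosh(ry)$, the Chebyshev factor is at least $\frac14e^{r(a-|x|)}$. Moreover, $a-h\ge\epsilon(1-\tau/2)\ge\epsilon/(1+\tau)$. Integrating over $[-h,h]$ gives
\[
Z\ge\frac h4e^{r(a-h)}\ge\frac{\tau\epsilon}{40}\cdot\frac{Ne^{13}}{\tau^2}.
\]
For $a\le|x|\le\pi$, the Chebyshev factor is at most $1$ and $J(x)\le\min\{1,(\pi\epsilon/|x|)^4\}$. Hence
\[
N\int_{a\le|t|\le\pi}\Bigl(1+\frac{|t|}\epsilon\Bigr)K(t)\,dt
\le\frac{2N\epsilon}Z\int_0^\infty(1+u)\min\Bigl\{1,\frac{\pi^4}{u^4}\Bigr\}du
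=\frac{2N\epsilon}Z\Bigl(\frac{4\pi}3+\pi^2\Bigr).
\]
This is at most $29N\epsilon/Z\le1160e^{-13}\tau<\tau/160$. \qed

\subsection{Proof of Lemma~\ref{lem:H}}
The function $F(x)-nx/(2\pi)$ is periodic, with derivative $n\mu-n/(2\pi)$. Convolving with $K$ gives the formula for $H'$.

A half-open interval of length $\epsilon$ contains at most $N$ lifted atoms, so $|F(x-t)-F(x)|\le N(1+|t|/\epsilon)$. By Lemma~\ref{lem:kernel}, $H(x)-F(x)$ is within $\delta_0$ of
\[
B(x)=\int_{-a}^a\bigl(F(x-t)-F(x)\bigr)K(t)\,dt.
\]
Since $F$ is nondecreasing, $F(x-a)-F(x)\le B(x)\le F(x+a)-F(x)$. This proves I.

An atom at distance $u\le a$ from $x$ contributes at most $\int_u^aK\le aK(u)$ to $|B(x)|$, and the other atoms contribute nothing. Thus $|B(x)|\le aH'(x)$, which proves II. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}
For exact moments, differentiating \eqref{eq:G} gives $G'=H'$. Since $|\hat K(k)|\le1$, the noise changes $G$ by at most $\tau/(60\pi)\le\delta_0$. So there is a constant $c_0$ with $|G+c_0-H|\le\delta_0$ everywhere. Put $\delta=2\delta_0=\tau/80$, and note that $\delta<h/(8\epsilon)$. Property I gives
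\begin{equation}\label{eq:sandwich}
F(x-a)-\delta\le G(x)+c_0\le F(x+a)+\delta .
\end{equation}

\paragraph{The iterates.}
After $q$ steps,
\[
G(v_j-2^{-q}\pi)<G(x_*)+j-\tfrac12\le G(v_j+2^{-q}\pi).
\]
This holds for $q=0$ because $G(x_*+2\pi)=G(x_*)+n$. Each update preserves it, whether or not $G$ is monotone. At the end, put $u_j=v_j-h/2\in h\Z$ and $\theta=G(x_*)+c_0-\frac12$. Then
\begin{equation}\label{eq:bracket}
G(u_j)+c_0<j+\theta\le G(u_j+h)+c_0 .
\end{equation}
We claim that a single integer $p$ satisfies
\begin{equation}\label{eq:claim}
F(u_j-a)<j+p\le F(u_j+2h+a)\qquad(j=1,\dots,n).
\end{equation}
Let $\lambda=G(x_*+h)-G(x_*)$. By periodicity, this is the smallest increment of $G$ on all of $h\Z$.
\begin{itemize}
\item[(a)] Suppose that $\lambda>2\delta$. Then $G(u_j+2h)+c_0>j+\theta+2\delta$. By \eqref{eq:sandwich} and \eqref{eq:bracket},
\[
F(u_j-a)<j+\theta+\delta<F(u_j+2h+a).
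\]
Since $F$ is integer-valued, $p=\lceil\theta+\delta\rceil$ satisfies \eqref{eq:claim}.
\item[(b)] Suppose that $\lambda\le2\delta$. Then $H(x_*+h)-H(x_*)\le3\delta$, so $H'(\xi)\le3\delta/h$ for some $\xi\in[x_*,x_*+h]$. Let $p=F(\xi)$. Property II and the monotonicity of $H$ give
\[
|G(x_*)+c_0-p|\le\delta_0+3\delta+\frac{3\delta a}h+\delta_0<\frac12-\delta,
\]
because $\delta(5+3a/h)\le\delta(6+4a/h)=4\delta\epsilon/h<\frac12$. Hence $p-1+\delta<\theta<p-\delta$. Now \eqref{eq:sandwich} and \eqref{eq:bracket} give $F(u_j-a)<j+p$ and $F(u_j+h+a)>j+p-1$, which imply \eqref{eq:claim}.
\end{itemize}
By \eqref{eq:claim}, $u_j-a<w_{j+p}\le u_j+2h+a$. Therefore $|v_j-w_{j+p}|\le a+\frac32h=\epsilon$. The map $j\mapsto j+p$ modulo $n$ is the required permutation.

\paragraph{The running time.}
The lower bound on $\tau$ gives $2^Q\le20\pi/(\tau\epsilon)=O(m)$. Sampling the unnormalized kernel at $O(m)$ equispaced points and applying one Fourier transform yields $Z$ and $\hat K$. A second transform, with frequencies reduced modulo $2^Q$, tabulates $G$. These steps take $O(m\log m)$ time. The loop evaluates $G$ only on the tabulated grid, so it takes $O(nQ)=O(n\log m)$ time. \qed

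\section{Measures with equal moments}
This section constructs the pairs behind the lower bounds. We use two classical inequalities.
\begin{itemize}
\item[(i)] Bernstein: a trigonometric polynomial $p$ of degree at most $m$ satisfies $\|p'\|_\infty\le m\|p\|_\infty$.
\item[(ii)] Chebyshev: a real polynomial $P$ of degree at most $m$ satisfies $|P(u)|\le T_m(|u|)\max_{[-1,1]}|P|$ for real $|u|\ge1$.
\end{itemize}
For an integer $m\ge1$ and $\alpha>0$, write
\begin{equation}\label{eq:params}
b=\alpha+\frac1m,\qquad L=mb,\qquad\Lambda=e^{L(1+b^2)},\qquad I_\alpha=[-\alpha,\alpha]\cup[\pi-\alpha,\pi+\alpha].
\end{equation}
For a step function, $\TV$ is the sum of the absolute jumps and $\osc$ is the maximum minus the minimum. Values at isolated points are ignored.

\subsection{A profile without low frequencies}
Assume that $b\le1$. Let $\varphi(x)=m(1-m|x|)_+$. Define $t_j\in[b,\pi-b]$ by
\[
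\cos t_j=\cos b\,\cos\frac{j\pi}{4m}\qquad(0\le j\le4m),
\]
and call the points $\pm t_j$ \emph{nodes}.

\begin{lemma}\label{lem:profile}
Let $\chi$ be even and measurable, with $|\chi|\le1$ and $\chi=0$ outside $I_\alpha$. There is a sum $\psi=\sum_zc_z\varphi(\cdot-z)$ over the nodes, with $\sum_z|c_z|\le12b\Lambda$, such that $f=\chi-\psi$ satisfies $\hat f(k)=0$ for $|k|\le m$. Moreover,
\[
\psi=0\text{ on }I_\alpha,\qquad\|\psi'\|_1\le24L\Lambda,\qquad\|\psi'\|_\infty\le12mL\Lambda,
\]
and each arc of length $6/m$ contains $O(L)$ nodes.
\end{lemma}
\begin{proof}
Let $p$ be an even real trigonometric polynomial of degree at most $m$, and let $q=\varphi*p$. Since $\int\varphi=1$ and $\int|t|\varphi(t)\,dt=1/(3m)$, Bernstein's inequality gives $\|p-q\|_\infty\le\frac13\|p\|_\infty$. Thus $\|p\|_\infty\le\frac32\|q\|_\infty$.

Write $q(x)=P(\cos x/\cos b)$ with $\deg P\le m$. Every $\phi\in[0,\pi]$ is within $\pi/(8m)$ of some $j\pi/(4m)$. Bernstein's inequality for $P(\cos\phi)$ therefore gives $\max_{[-1,1]}|P|\le2\max_j|q(t_j)|$. Also,
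\[
T_m(\sec b)\le e^{m\operatorname{arcosh}(\sec b)}=\exp\Bigl(m\int_0^b\sec t\,dt\Bigr)\le\Lambda,
\]
because $\sec t\le1+t^2$ on $[0,1]$. Chebyshev's inequality now yields
\[
\Bigl|\int\chi p\Bigr|\le4b\|p\|_\infty\le12b\Lambda\max_j|(\varphi*p)(t_j)|.
\]
By the Hahn--Banach theorem, there are reals $c'_j$ with $\sum_j|c'_j|\le12b\Lambda$ and $\int\chi p=\sum_jc'_j(\varphi*p)(t_j)$ for all such $p$. Put $c_{\pm t_j}=c'_j/2$. Then $f$ is even and orthogonal to every such $p$, so $\hat f(k)=0$ for $|k|\le m$.

Each translate $\varphi(\cdot-z)$ vanishes on $I_\alpha$. The derivative bounds follow from $\|\varphi'\|_1=2m$ and $\|\varphi'\|_\infty=m^2$. Finally, with $\phi=j\pi/(4m)$, the unit vector $(\cos b\cos\phi,\cos b\sin\phi,\sin b)$ makes angle $t_j$ with $(1,0,0)$ and angle $b$ with $(\cos\phi,\sin\phi,0)$. Hence $|t_j-j\pi/(4m)|\le b$. Since $L>1$, this gives the node count.
\end{proof}

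\subsection{Rounding with few jumps}
The first rounding lemma uses the extremal principle of Markov's moment problem \citep{kn}.

\begin{lemma}\label{lem:markov}
Let $0<\alpha\le1$. Let $g:\T\to\R$ be measurable and integer-valued on $I_\alpha$, and let $\lfloor g\rfloor$ be a step function with $\TV(\lfloor g\rfloor)+2m+6\le2n$. Then there are $\mu,\nu\in\M(n,0)$ with
\[
n\bigl(\hat\mu(k)-\hat\nu(k)\bigr)=\ii k\hat g(k)\qquad(|k|\le m).
\]
In the interior of $I_\alpha$, the atoms of $\mu$ are the upward jumps of $g$, and those of $\nu$ are its downward jumps. If $g=1$ on $[-\alpha,\alpha]$ and $g=0$ on $[\pi-\alpha,\pi+\alpha]$, then $W(\mu,\nu)\ge2\alpha$.
\end{lemma}
\begin{proof}
Let $S=\T\setminus I_\alpha$ and $\mathcal U=\{u\in L^\infty:0\le u\le\mathbf 1_S\}$. This set is convex, weak-$*$ compact, and contains $g-\lfloor g\rfloor$. Map it into $\R^{2m+2}$ by integrating against
\[
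1,\ \cos x,\ \sin x,\ \dots,\ \cos mx,\ \sin mx,\ \cos(m+1)x .
\]
Among the elements whose first $2m+1$ coordinates equal those of $g-\lfloor g\rfloor$, choose $u$ with the largest last coordinate. Its image is a boundary point of a compact convex set. A supporting hyperplane gives a nonzero trigonometric polynomial $p$ of degree at most $m+1$ such that $u$ maximizes $\int pu$ over $\mathcal U$. Thus $u=\mathbf 1_{S\cap\{p>0\}}$ almost everywhere. As $p$ has at most $2m+2$ zeros, $\TV(u)\le2m+6$.

The integer-valued function $D=\lfloor g\rfloor+u$ equals $g$ on $I_\alpha$, has $\hat D(k)=\hat g(k)$ for $|k|\le m$, and has $\TV(D)\le2n$. Its upward and downward jumps, counted with multiplicity, form two lists of $\TV(D)/2$ points each. Complete both lists to length $n$ with copies of $\pi/2$. The resulting measures satisfy $n(\mu-\nu)=D'$, which proves the first two claims.

In the last case, all atoms lie in $[\alpha,\pi-\alpha]$ or its reflection, and the two measures have different numbers of atoms in $[\alpha,\pi-\alpha]$. Every matching therefore joins these two arcs, which are at distance $2\alpha$.
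\end{proof}

\begin{lemma}\label{lem:pair}
There is an absolute constant $C$ with the following property. In the notation \eqref{eq:params}, suppose that $b\le1$ and $n-m\ge CL^2\Lambda$. Then each of the following holds for some $\mu,\nu\in\M(n,0)$ with $\Phi_m\mu=\Phi_m\nu$:
\begin{itemize}
\item[(i)] $W(\mu,\nu)\ge2\alpha$;
\item[(ii)] some atom of $\mu$ is at distance at least $\alpha/2$ from every atom of $\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\chi=1$ on $[-\alpha,\alpha]$ for (i), and on $[-\alpha/2,\alpha/2]$ for (ii). In both cases let $\chi=-1$ on the rest of $I_\alpha$ and $\chi=0$ elsewhere. Take $f=\chi-\psi$ from Lemma~\ref{lem:profile}, and put $g=(1+f)/2$. Then $g\in\{0,1\}$ on $I_\alpha$, $\hat g(k)=0$ for $1\le|k|\le m$, and
\[
\lfloor g\rfloor=\lfloor(1-\psi)/2\rfloor+\mathbf 1_{\{\chi=1\}}.
\]

The points $z$ and $z\pm1/m$, as $z$ runs over the nodes, cut $\T$ into closed pieces on which $\psi$ is linear. Call a piece \emph{active} if $|\psi|\ge1$ somewhere on it. On an inactive piece, $\lfloor(1-\psi)/2\rfloor=0$. On an active piece, its variation, including the endpoints, is at most $1+\frac12\int|\psi'|$, with the integral taken over that piece.

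An active piece lies in one half of the support of a translate of $\varphi$, so its length is at most $1/m$. If $z$ is a node that generates its left endpoint, then
\[
1\le m\sum_{|z'-z|\le3/m}|c_{z'}|.
\]
Sum this inequality over all such $z$. Each $z'$ occurs $O(L)$ times, so there are $O(mL\cdot b\Lambda)=O(L^2\Lambda)$ such nodes. Each node generates three endpoints, and consequently $\TV(\lfloor g\rfloor)=O(L^2\Lambda)$.

For large $C$, Lemma~\ref{lem:markov} applies and proves (i). In case (ii), $\mu$ has an atom at $-\alpha/2$, while the only atom of $\nu$ in $(-\alpha,\alpha)$ is $\alpha/2$.
\end{proof}

\begin{lemma}\label{lem:isolated}
For $1\le m<n$, there are $\mu,\nu\in\M(n,0)$ with $\Phi_m\mu=\Phi_m\nu$ such that $0$ is an atom of $\mu$ and its distance $\gamma$ to the support of $\nu$ is $\Omega(\min\{1,\log(n-m+1)/m\})$.
\end{lemma}
\begin{proof}
Let $d=n-m$. A regular $(m+1)$-gon and its rotation by $\pi/(m+1)$ have vanishing moments of orders $1,\dots,m$. Complete both to $n$ points with copies of one vertex of the second polygon. This gives distance $\pi/(m+1)$, which suffices when $m$ or $d$ is below an absolute constant.

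Otherwise take $L=\min\{m,\frac14\log d\}\ge2$ and $\alpha=(L-1)/m$. Then $b\le1$ and $CL^2\Lambda\le CL^2e^{2L}\le d$, so Lemma~\ref{lem:pair}(ii) applies. A common rotation moves the isolated atom to $0$.
\end{proof}

\subsection{Rounding with separation}
The second rounding lemma is an equal-weight quadrature. Topological constructions of such quadratures appear in \citet{brv}, \citet{kane}, \citet{gp} and \citet{daifeng}. We need a version for irregular densities that also controls the mass of every arc, and we prove it directly.

\begin{lemma}\label{lem:brouwer}
Let $m\ge1$, and let $\rho\ge4m$ be bounded and measurable with $\int_\T\rho=n$. There is $\mu\in\M\bigl(n,1/(\|\rho\|_\infty+3m)\bigr)$ such that $n\hat\mu(k)=\hat\rho(k)$ for $|k|\le m$ and $|n\mu(U)-\int_U\rho|\le4$ for every arc $U$.
\end{lemma}
\begin{proof}
Let $V=2\sigma_{2m-1}-\sigma_{m-1}$ be the de la Vall\'ee Poussin operator, where $\sigma_j$ is the Fej\'er mean of degree $j$. It has norm at most $3$ on $L^\infty$ and preserves the Fourier coefficients with $|k|\le m$. Put $R(x)=\int_0^x\rho$ and $\beta(t)=t-\lfloor t\rfloor-\frac12$.

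Let $\mathcal B$ be the set of real trigonometric polynomials $p$ of degree at most $2m$ with $\|p\|_\infty\le\frac32$. By Bernstein's inequality, the slope of $R+p$ lies in $[m,\|\rho\|_\infty+3m]$ for $p\in\mathcal B$. Since $n$ is an integer, $\beta(R+p)$ is periodic, and $p\mapsto V[\beta(R+p)]$ maps $\mathcal B$ into itself. This map is continuous by dominated convergence, because $R+p$ is an integer at only $n$ points per period. Brouwer's theorem gives a fixed point $p$.

Let $\mu$ be uniform on those $n$ points. The slope bound gives the separation. The counting function $F=\lfloor R+p\rfloor$ satisfies
\[
F-R+\tfrac12=p-\beta(R+p).
\]
The right side has no frequencies with $|k|\le m$, so differentiation gives the equality of moments. It is also bounded by $2$ in absolute value, which gives the estimate for arcs.
\end{proof}

\begin{lemma}\label{lem:seppair}
Let $n\ell\le\pi$, $0<\epsilon\le1/4$ and $1\le m\le n/300$. In each of the following cases, there are $\mu,\nu\in\M(n,\ell)$ with $\Phi_m\mu=\Phi_m\nu$ and $W(\mu,\nu)>2\epsilon$:
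\begin{itemize}
\item[(i)] $m\epsilon\le1/20$;
\item[(ii)] $m\epsilon\ge1$ and $N\ge1100L^3\Lambda$, where \eqref{eq:params} is used with $\alpha=\epsilon+1/m$.
\end{itemize}
\end{lemma}
\begin{proof}
We find densities $\rho_\pm\ge4m$ of mass $n$, with equal moments up to order $m$ and $\ell(\|\rho_\pm\|_\infty+3m)\le1$. We also find an arc $U$ whose closed $2\epsilon$-neighborhood $U'$ satisfies
\begin{equation}\label{eq:hall}
\int_U\rho_+-\int_{U'}\rho_->8 .
\end{equation}
Lemma~\ref{lem:brouwer} then gives $\mu,\nu\in\M(n,\ell)$ with equal moments and $\mu(U)>\nu(U')$. This forces $W(\mu,\nu)>2\epsilon$.

(i) Take $\rho_\pm=\frac n{2\pi}\bigl(1\pm\frac14\cos(m+1)x\bigr)$ and $U=\{|x|\le\pi/(2m+2)\}$. Then $\rho_\pm\ge4m$ and $\|\rho_\pm\|_\infty+3m\le n/\pi$. The left side of \eqref{eq:hall} is at least
\[
\frac n{2\pi(m+1)}-4\epsilon\,\frac{5n}{8\pi}\ge\frac n{8\pi m}>8 .
\]

(ii) Here $b\le3\epsilon<1$ and $L=m\epsilon+2$. Let $\chi$ be $1$ on $[-\epsilon,\epsilon]$, $-1$ on $[\pi-\epsilon,\pi+\epsilon]$, zero outside $I_\alpha$, and interpolate linearly in between. The function $f$ of Lemma~\ref{lem:profile} is Lipschitz and equals $\chi$ on $I_\epsilon$. It satisfies $\|f'\|_1\le28L\Lambda$ and $\|f'\|_\infty\le13mL\Lambda$. Define
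\[
\rho_\pm=4m+\kappa\mathbf 1_{\T\setminus I_\epsilon}+8L\max\{\pm f',0\}.
\]
Since $\rho_+-\rho_-=8Lf'$, the two densities have the same mass and the same first $m$ moments. At $\kappa=0$ the mass is at most $8\pi m+112L^2\Lambda<n$. So it equals $n$ for some $0\le\kappa\le n/(2\pi-1)\le n/5$.

If $\ell>0$, then $\epsilon/\ell>N-1\ge N/2$. Using $m\le L/\epsilon$, we get
\[
\ell(\|\rho_\pm\|_\infty+3m)\le\frac{n\ell}4+104L^3\Lambda\,\frac\ell\epsilon\le\frac\pi4+\frac{208}{1100}<1 .
\]
Take $U=[-\pi+\epsilon,-\epsilon]$. Then $U'=U\cup I_\epsilon$, $\int_Uf'=2$, and $\rho_-=4m$ almost everywhere on $I_\epsilon$. The left side of \eqref{eq:hall} equals $16L-16m\epsilon=32$.
\end{proof}

\section{Optimality}

\subsection{Proof of Theorem~\ref{thm:opt}}
Newton's identities give $m^*\le n$. Theorem~\ref{thm:alg} supplies the remaining upper bounds, with $\tau=1$ for (a) and $\tau=(1+\log N)^{-1}$ for (b).

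By the triangle inequality, two measures in $\M(n,\ell)$ with equal $\Phi_m$ and $W>2\epsilon$ force $m^*>m$. In particular $m^*\ge1$: a progression of $n$ points with step $\ell$ leaves an empty arc longer than $\pi$, and a rotated copy has an atom in the middle of that arc.

(a) Lemma~\ref{lem:seppair}(i) now gives $m^*\ge\min\{n/300,1/(20\epsilon)\}$. This suffices if $n\epsilon\le600$ or if $N$ is below an absolute constant. Otherwise let
\[
m=\bigl\lfloor\min\{n/300,\ \log(N)/(4\epsilon)\}\bigr\rfloor .
\]
Then $m\epsilon\ge1$ and $L\le2+\frac14\log N$, so $1100L^3\Lambda\le1100L^3e^{2L}\le N$. Lemma~\ref{lem:seppair}(ii) gives $m^*>m$.

(b) Fix $\theta\in(0,1)$. Take $m=\lfloor\theta\min\{n,\epsilon^{-1}\log N\}\rfloor$ and $\alpha=\epsilon+1/m$. Then $m\to\infty$, $b\to0$ and $L\le\theta\log N+2$, so
\[
L^3\Lambda\le N^{\theta+o(1)}.
\]
If $\epsilon^{-1}\log N\le n/300$, then $m\epsilon\to\infty$ and Lemma~\ref{lem:seppair}(ii) eventually applies. If $\ell=0$, then $n-m\ge(1-\theta)N$ and Lemma~\ref{lem:pair}(i) eventually applies. In both cases $m^*>m$. Letting $\theta\uparrow1$ finishes the proof. \qed

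\subsection{Proof of Theorem~\ref{thm:amb}}
The upper bound rests on the following lemma.

\begin{lemma}\label{lem:osc}
Let $\mu,\nu\in\M(n,0)$ satisfy $\Phi_m\mu=\Phi_m\nu$ and $\osc(F_\mu-F_\nu)\le d$, where $d\ge1$. If $\epsilon,\tau\in(0,1]$ and $m\ge m_0(d,\epsilon,\tau)$, then $W(\mu,\nu)\le2\epsilon$.
\end{lemma}
\begin{proof}
Shift the indices so that $D=F_\mu-F_\nu$ has $|\bar D|\le\frac12$. Take the kernel of Lemma~\ref{lem:kernel} with $d$ in place of $N$. Its mass $t$ outside $[-a,a]$ is at most $1/(160d)$. By \eqref{eq:D}, $K*(D-\bar D)=0$. If $v_j-w_j>2\epsilon$ for some lifted atoms, then $D\ge1$ on $[w_j,v_j)$. At the midpoint of this interval, the convolution is at least $\frac12(1-t)-dt>0$, a contradiction. The case $w_j-v_j>2\epsilon$ is symmetric.
\end{proof}

\paragraph{Upper bounds.}
Let $d=n-m$, and let $\mu\ne\nu$ have equal $\Phi_m$. Cut $\T$ into the least number $2q$ of arcs on which $D-\bar D$ is alternately nonnegative and nonpositive. The product of $\sin((x-x_j)/2)$ over the endpoints $x_j$ is a trigonometric polynomial of degree $q$. Up to an overall sign, it has the same sign pattern, so it is not orthogonal to $D-\bar D$. By \eqref{eq:D}, $q\ge m+1$. This is the Sturm--Hurwitz argument.

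Take the maximum of $D$ on each nonnegative arc and its minimum on each nonpositive arc. Each of these maxima exceeds each of these minima by at least $1$, and the global extremes are among them. Hence
\[
2n\ge\TV(D)\ge2\Bigl(\sum\text{maxima}-\sum\text{minima}\Bigr)\ge2(\osc D+m),
\]
so $\osc D\le d$. Apply Lemma~\ref{lem:osc} with $\epsilon=(1+\tau)(\log(d/\tau^2)+16)/m$. The choice $\tau=1$ gives the order of magnitude, where we use $W\le\pi$ if $\epsilon>1$. The choice $\tau=(1+\log d)^{-1}$ gives the asymptotic upper bound.

\paragraph{Lower bounds.}
Lemma~\ref{lem:isolated} gives the order of magnitude. For the constant, fix $\theta\in(0,1)$ and take $L=\theta\log d$ and $\alpha=(L-1)/m$. Then $b\to0$ and $L^2\Lambda=d^{\theta+o(1)}$. Lemma~\ref{lem:pair}(i) gives $\Delta\ge2(\theta\log d-1)/m$ eventually, and we let $\theta\uparrow1$.

\paragraph{The half circle.}
Apply Lemma~\ref{lem:isolated} with $\lfloor n/2\rfloor>m$ atoms. Replace each atom $w$ by the two points $\frac\pi2\pm\arccos(\cos^2(w/2))$ of $[0,\pi]$. If $n$ is odd, add an atom at $0$ to both measures. The two points contribute $2e^{-\ii k\pi/2}T_k(\cos^2(w/2))$ to the $k$th exponential sum. This is a trigonometric polynomial of degree $k$ in $w$, so the first $m$ moments still agree. The first measure has an atom at $\pi/2$, and all atoms of the second are at distance at least $\gamma/2$ from it. For $m\le n/4$ we have $\gamma=\Omega(\min\{1,\log(n)/m\})$. \qed

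\subsection{Proof of Proposition~\ref{prop:noise}}
Let $\alpha=2\epsilon$. Define $g(x)=1$ for $|x|\le\alpha$, $g(x)=\log(1/|x|)/\log(1/\alpha)$ for $\alpha\le|x|\le1$, and $g(x)=0$ elsewhere. Then $\TV(\lfloor g\rfloor)=2$, so Lemma~\ref{lem:markov} gives $\mu,\nu$ with $W(\mu,\nu)\ge4\epsilon$ and
\[
n|\hat\mu(k)-\hat\nu(k)|=\frac2{\log(1/\alpha)}\Bigl|\int_\alpha^1\frac{\sin kx}x\,dx\Bigr|\le\frac4{\log(1/\alpha)}\qquad(1\le k\le m).
\]
Here we used $0\le\int_0^y\frac{\sin t}t\,dt\le2$ for $y\ge0$. The data $\frac12(\Phi_m\mu+\Phi_m\nu)$ are admissible for both measures, and no output is an $\epsilon$-solution for both. \qed

\section{Real-rooted polynomials}

\subsection{Proof of Theorem~\ref{thm:root}}
By Newton's identities, two monic polynomials of degree $n$ share $c_1,\dots,c_m$ exactly when their roots share the first $m$ power sums. Put $d=n-m$, and note that $\log(d+1)\le\log n<m$.

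\paragraph{Lower bound.}
Map the atoms of Lemma~\ref{lem:isolated} to $[0,1]$ by $w\mapsto\cos^2(w/2)$. The $k$th power of this function is a trigonometric polynomial of degree $k$, so the first $m$ power sums agree. The largest roots are $1$ and $\cos^2(\gamma/2)$, and the latter is positive because the sums of the roots agree. Their ratio is at least $1+\gamma^2/4$, with $\gamma=\Omega(\log(d+1)/m)$.

\paragraph{Upper bound.}
Take two different root multisets $\{x_j\}$ and $\{x'_j\}$ with the same first $m$ power sums. Scale them so that $\max_jx'_j\le\max_jx_j=1$. The function
\[
D_0(u)=\#\{j:x_j\le u\}-\#\{j:x'_j\le u\}
\]
vanishes outside $[0,1]$. Integration by parts shows that it is orthogonal to all polynomials of degree less than $m$, so it changes sign at least $m$ times. It therefore has at least $m+1$ intervals of alternating sign, on each of which $|D_0|$ reaches at least $1$. Thus $2n\ge\TV(D_0)\ge2(m+\max|D_0|)$, and $|D_0|\le d$.

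Replace each root $u$ by the two points $\pm2\arccos\sqrt u$ of $\T$. This gives $\mu,\nu\in\M(2n,0)$ with $\Phi_m\mu=\Phi_m\nu$. Up to an additive constant, $F_\mu-F_\nu$ equals $-\sign(x)D_0(\cos^2(x/2))$ almost everywhere on $(-\pi,\pi)$. Its oscillation is therefore at most $2d$.

Let $\epsilon=2(\log(2d)+16)/m$. If $\epsilon\le1$, Lemma~\ref{lem:osc} with $\tau=1$ gives $W(\mu,\nu)\le2\epsilon$. Since $0$ is an atom of $\mu$, we get $\max_jx'_j\ge\cos^2\epsilon$. The ratio of the largest roots is then at most $\sec^2\epsilon\le1+3\epsilon^2$. If $\epsilon>1$, equality of the $m$th power sums bounds the ratio by $n^{1/m}\le e\le1+3\epsilon^2$. In both cases $\epsilon=O(\log(d+1)/m)$, which completes the proof. \qed

\end{document}
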